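\documentclass[pra,onecolumn]{revtex4}

\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\Tr{{\rm Tr}}
\def\E{\mathbb{E}}
\def\bs{\mathbf{s}}

\begin{document}

\title{Optimal rank estimation of a quantum system from Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest eigenvalue that can be detected when a system of $n$ qubits is measured $m$ times in each of the $3^n$ Pauli settings. For $m\geq (10/3)^n$, the rank of every state with nonzero eigenvalues at least $\lambda$ can be recovered if and only if $\lambda^2$ exceeds $(5/6)^n/m$, up to absolute constants. In other words, for $\lambda\lesssim 2^{-n}$ the task takes $\Theta((5/2)^n/\lambda^2)$ copies, where the best previous bound was $O(n3^n/\lambda^2)$. Our procedure improves exponentially on that bound for all $m\geq 8n$. It also estimates all eigenvalues, without any gap assumption, with an error which is optimal up to a factor $n$ for $m\geq(10/3)^n$. This error is exponentially smaller than the asymptotic minimax error for the density matrix in operator norm. The procedure gives random complex weights to the observations and diagonalizes the resulting non-Hermitian matrix.
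\end{abstract}

\maketitle

\section{Introduction}

In a standard tomography experiment on $n$ qubits, each qubit is measured along one of three axes, and each of the $3^n$ settings is repeated $m$ times. One of the first things to be read from these $N=3^nm$ observations is the rank of the state $\rho$. It counts the components of the mixture, and it fixes the size of the model fitted afterwards \cite{GKD}. A small eigenvalue cannot be told from zero, so the basic question is how small an eigenvalue the data can reveal.

Alquier, Butucea, Hebiri, Meziani and Morimae \cite{ABHMM} gave a nonasymptotic answer. Their rank penalized estimator keeps the eigenvalues of the linear estimator $\hat\rho$ above a threshold $\sqrt\nu$, where $\nu$ bounds the squared operator norm $\|\hat\rho-\rho\|^2$. They obtained $\nu$ of order $n4^n/N$ and observed in simulations that this is too large. Related thresholding rules were studied in \cite{BGK,LN}. The inequality of Gu\c t\u a, Kahn, Kueng and Tropp \cite{GKKT} gives $n3^n/N$, which is to our knowledge the best threshold known for arbitrary states. (The value $n2^n/N$ stated in the arXiv version of \cite{BGK} cannot hold for all states, by Theorem~\ref{lower} below.) All these guarantees bound the error on the eigenvalues by the error in operator norm, through Weyl's inequality.

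Optimal rates are now known for several neighbouring problems. With Pauli measurements and up to polynomial factors in $n$, tomography at constant accuracy takes $10^n$ copies for mixed states \cite{Yu,ADLY} and $2^n$ copies for pure states \cite{GGHSS}. Mixedness testing is treated in \cite{ADLY2}. Spectrum estimation in total variation and rank testing in trace distance have been studied for measurements which may entangle the qubits \cite{OW,FOW,BST}. These results do not locate the detection threshold of an individual eigenvalue in the Pauli experiment.

\bigskip

In this paper we show that the optimal value of $\nu$ is, up to absolute constants,
\begin{equation}\label{nustar}
\nu_*=\frac{(5/2)^n}{N}=\left(\frac56\right)^n\frac1m .
\end{equation}
The upper bound holds for all states when $m\geq \max\{8n,(6/5)^n\}$, and holds with a correction term for all $m\geq 8n$. The lower bound holds for all estimators when $m\geq(10/3)^n$. This last condition says that $\sqrt{\nu_*}\leq 2^{-n}$, so that every rank is compatible with eigenvalues above the threshold. We also show that the asymptotic minimax squared error in operator norm is at least of order $(21/8)^n/N$. Hence the optimal threshold cannot be reached by applying Weyl's inequality to any estimator of $\rho$.

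The upper bound has two ingredients. First, we give each observation a random complex weight $w$ with $\E w=1$ and $\E w^k=0$ for $k\geq2$. If $\xi$ is the matrix contributed by one observation, the eigenvalues of the weighted mean are then governed by $\|\E\,\xi\otimes\bar\xi\|$, instead of the larger quantity $\|\E\,\xi^2\|$. Second, we let the inversion formula for each qubit depend on the outcomes of the preceding qubits. This brings $\|\E\,\xi\otimes\bar\xi\|$ down to $(5/2)^n$ for every state, entangled or not.

Several ideas come from earlier work. Asymmetry is known to improve the estimation of spiked eigenvalues under entrywise independent noise \cite{CCF,BCLQ}, and the spectral radius of such noise is governed by that of its variance profile \cite{AEK}. State dependent inversion formulas appear in \cite{DP}. Our lower bound compares mixtures by tilting the prior and matching power sums. Fanizza, O'Donnell and Wadhwa \cite{FOW} used this strategy, with different ensembles, for collective measurements. Here the tilt is chosen to turn the likelihood of the Pauli data into a product of characteristic polynomials of $\hat\rho$.

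\bigskip

Section II describes the model. Section III introduces the inversion formulas. Section IV contains the estimators, their error bounds and the lower bounds. Section V summarizes the algorithm and Section VI concludes. The proofs are in the Appendix.

\section{Basic notation and setup}

Put $D=2^n$. A state is a positive semidefinite $D\times D$ matrix $\rho$ of trace one. Its eigenvalues are $\lambda_1(\rho)\geq\dots\geq\lambda_D(\rho)$, and we set $\lambda_{D+1}(\rho)=0$. Let $\mathcal D(\lambda)$ be the set of states whose nonzero eigenvalues are all at least $\lambda$.

An observation is $s=(s_1,\dots,s_n)$, where $s_j=(a_j,r_j)\in\{x,y,z\}\times\{-1,1\}$ records the axis and the outcome of qubit $j$. We write
$$
P_s=\bigotimes_{j=1}^n\frac{I+r_j\sigma_{a_j}}2,\qquad p_\rho(s)=3^{-n}\,\Tr(\rho P_s).
$$
Thus $p_\rho$ is a probability on $6^n$ points. For each setting $(a_1,\dots,a_n)$ we observe $m$ independent outcomes, with probabilities $\Tr(\rho P_s)$. The whole data set is denoted by $\bs$ and its law by $\mathbb P_\rho$. Estimators may be randomized. The linear estimator of \cite{ABHMM} is
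$$
\hat\rho=\frac1N\sum_{s\in\bs}\xi^0(s),\qquad \xi^0(s)=\bigotimes_{j=1}^n\frac{I+3r_j\sigma_{a_j}}2 .
$$

We denote by $\|\cdot\|$ the operator norm, by $\|\cdot\|_F$ the Frobenius norm and by $\bar A$ the entrywise conjugate of $A$. The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

\section{Inversion formulas for the model}

The measurement of a qubit is overcomplete, so it can be inverted in many ways. For $q\in\mathbb R^3$ put
\begin{equation}\label{onequbit}
\xi_q(a,r)=\frac12\Bigl(I+q\cdot\sigma+3(r-q_a)\sigma_a\Bigr).
\end{equation}
The choice $q=0$ gives the usual formula.

Let $\omega$ be a state on $n$ qubits, which will serve as a guess for $\rho$. The Bloch vector $t_j=t_j(s_{<j})$ of qubit $j$ under $\omega$, given the observations $s_{<j}$ on the preceding qubits, has coordinates
$$
t_{j,a}=\frac{\Tr[\omega\,(P_{s_{<j}}\otimes\sigma_a\otimes I)]}{\Tr[\omega\,(P_{s_{<j}}\otimes I\otimes I)]} .
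$$
We take $t_j=0$ if the denominator vanishes. Define
\begin{equation}\label{xi}
\xi^\omega(s)=\bigotimes_{j=1}^n\xi_{t_j/11}(s_j).
\end{equation}

\begin{prop}\label{inversion}
For every state $\omega$, the matrices $\xi=\xi^\omega(s)$ have the following properties:
\begin{enumerate}
\item $\sum_sp_\rho(s)\,\xi^\omega(s)=\rho$ for every state $\rho$;
\item $\|\xi^\omega(s)\|^2\leq(35/8)^n$ for every $s$;
\item if $s$ has law $p_\omega$, then for every matrix $X$
$$
\|\E\,\xi\otimes\bar\xi\|\leq\left(\frac52\right)^n,\qquad \|\E\,\xi^2\|\leq3^n,\qquad \E|\Tr(X\xi)|^2\leq\left(\frac{12}7\right)^n\|X\|_F^2 .
$$
\end{enumerate}
\end{prop}

A wrong guess therefore creates no bias. The correction matters for the first bound in point 3. With the usual formula and a pure product state, the left-hand side equals $(1+\sqrt{10}/2)^n\approx2.58^n$.

\section{Estimation procedure and error bounds}

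We assume $m\geq8n$. For each setting we draw two independent Poisson numbers of mean $m/8$, and we take two disjoint batches of observations of these sizes. The probability that some setting runs out of observations is at most $3^ne^{-m/2}\leq4^{-n}/3$, and we count this event as a failure. We may thus work with two independent Poisson samples. In each of them, the counts of the points $s$ are independent Poisson variables with means $N_0p_\rho(s)$, where $N_0=N/8$.

\subsection{Pilot state}

The first sample provides the guess $\omega$. It need not be close to $\rho$. We only need $p_\omega$ to dominate $p_\rho$ outside a small set.

\begin{prop}\label{pilot}
There is a state $\omega$, computed from the first sample, such that for every $\rho$, with probability at least $1-4^{-n}/3$,
\begin{equation}\label{dom}
p_\rho\{s:\ p_\rho(s)>144\,p_\omega(s)\}\leq\varepsilon:=Cn^22^n/N .
\end{equation}
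If $m\geq Cn2^n$, such a state can be found by semidefinite programming.
\end{prop}

\subsection{Weighted linear estimator}

Let $s^{(1)},s^{(2)},\dots$ be the second sample. Draw independent angles $\theta_l$ with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$, and put $w_l=2e^{i\theta_l}$. Then $\E w_l=1$ and $\E w_l^k=0$ for $k\geq2$. Our estimator is the non-Hermitian matrix
\begin{equation}\label{tilde}
\tilde\rho=\frac1{N_0}\sum_lw_l\,\xi^\omega(s^{(l)}).
\end{equation}
For a large enough absolute constant $C_0$, we set
\begin{equation}\label{nu}
\nu=C_0\,\nu_*\left(1+\frac{n^4(7/6)^n}m\right).
\end{equation}
Note that $\nu\leq C\nu_*$ when $m\geq(6/5)^n$. For every $m$, the ratio of $\nu$ to the previous threshold $n3^n/N=n/m$ is exponentially small in $n$.

\begin{prop}\label{location}
Fix $\rho$ and $\omega$ satisfying \eqref{dom}, and put $W=\tilde\rho-\rho$. With probability at least $1-4^{-n}/3$, the following holds for all complex $t$ with $|t|\leq2$: every eigenvalue of $\rho+tW$ is at distance less than $\sqrt\nu$ from the spectrum of $\rho$.
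\end{prop}

\subsection{Rank estimator}

Let $\hat\lambda_1\geq\dots\geq\hat\lambda_D$ be the real parts of the eigenvalues of $\tilde\rho$, counted with algebraic multiplicity. We estimate the rank by
\begin{equation}\label{khat}
\hat k=\#\{j:\ \hat\lambda_j>2\sqrt\nu\}.
\end{equation}

\begin{thm}\label{upper}
Let $n\geq1$ and $m\geq8n$. For every state $\rho$, with probability at least $1-4^{-n}$:
\begin{enumerate}
\item if $\lambda_k(\rho)>3\sqrt\nu$ and $\lambda_{k+1}(\rho)<\sqrt\nu$, then $\hat k=k$;
\item $\max_j|\hat\lambda_j-\lambda_j(\rho)|\leq28\,n\sqrt\nu$.
\end{enumerate}
\end{thm}

Point 1 has the same form as the rank selection result of \cite{ABHMM}. It gives the exact rank on $\mathcal D(\lambda)$ for $\lambda>3\sqrt\nu$. It also gives the effective rank of a state which has, in addition, any number of eigenvalues below $\sqrt\nu$.

\subsection{Lower bounds}

No method has a smaller threshold, even if the small eigenvalues are known to be exactly zero.

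\begin{thm}\label{lower}
There is an absolute constant $c>0$ such that, for all $n\geq1$, all $m\geq(10/3)^n$ and every estimator $\tilde k$,
$$
\sup_{\rho\in\mathcal D(c\sqrt{\nu_*})}\mathbb P_\rho\bigl(\tilde k\neq{\rm rank}(\rho)\bigr)>\frac13 .
$$
\end{thm}

The two theorems together give the following result.

\begin{cor}\label{complexity}
Require a probability of success of at least $2/3$.
\begin{enumerate}
\item For $0<\lambda\leq c2^{-n}$, the least number $N=3^nm$ of copies which determines the rank on $\mathcal D(\lambda)$ lies between $c(5/2)^n/\lambda^2$ and $C(5/2)^n/\lambda^2$.
\item For $m\geq\max\{8n,(10/3)^n\}$, the minimax error for the ordered eigenvalues in sup-norm, over all states, lies between $c\sqrt{\nu_*}$ and $Cn\sqrt{\nu_*}$.
\end{enumerate}
\end{cor}

For $\lambda$ of order $2^{-n}$, finding the rank thus takes $\Theta(10^n)$ copies. This is also enough for full tomography at constant accuracy \cite{Yu}. On the other hand, at a given accuracy the eigenvalues are exponentially cheaper than the matrix in operator norm.

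\begin{prop}\label{opnorm}
For every $n$, with the infimum taken over all matrix valued estimators $\check\rho$,
$$
\liminf_{m\to\infty}\ \inf_{\check\rho}\ \sup_\rho\ N\,\E_\rho\|\check\rho-\rho\|^2\geq\left(\frac{21}8\right)^n-1 .
$$
\end{prop}

\section{Implementation of the procedure}

We summarize the procedure in the case $m\geq Cn2^n$.

\medskip
\noindent{\bf Algorithm}:\\
\underline{Inputs}: the observations, $m$ for each setting.\\
\underline{Outputs}: the rank $\hat k$ and the eigenvalues $\hat\lambda_1,\dots,\hat\lambda_D$.
\begin{enumerate}
\item[Step 1.] Extract the two Poisson samples. Let $\hat p(s)$ be the count of $s$ in the first one, divided by $N_0$.
\item[Step 2.] Find a state $\omega$ such that $p_\omega(s)\geq\max\{\hat p(s)/4,\,6^{-n}/2\}$ for all $s$.
\item[Step 3.] Draw the weights and compute $\tilde\rho$ from the second sample, by \eqref{xi} and \eqref{tilde}.
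\item[Step 4.] Compute the eigenvalues of $\tilde\rho$, sort their real parts and apply \eqref{khat}.
\end{enumerate}

The cost is polynomial in $2^n$ and $m$. For smaller $m$, Step 2 is replaced by the exhaustive search described in the proof of Proposition~\ref{pilot}, which is not efficient. The constant $C_0$ given by our proof is very large, and we make no claim about numerical performance on a few qubits.

\section{Conclusions}

When the threshold is below $2^{-n}$, the smallest eigenvalue that Pauli tomography can detect in the worst case is of order $\sqrt{(5/6)^n/m}$. It lies exponentially below the minimax error in operator norm, and it is attained by the spectrum of a randomly weighted linear estimator.

Two questions remain. For $m<(10/3)^n$ we have only an upper bound. The states in our lower bound have full or nearly full rank, and a promise of low rank may allow a smaller threshold. We also do not know whether the factor $n$ in point 2 of Corollary~\ref{complexity} can be removed.

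\section{Appendix}

We start with an inequality of the same family as Haagerup's Cauchy--Schwarz inequality, see \cite{Pisier}.

\begin{lem}\label{compress}
Let $K$ and $B$ be bounded random Hermitian matrices, possibly dependent, with $\|B\|\leq b$. Then
$$
\|\E\,K\otimes\bar K\otimes B\|\leq b\,\|\E\,K\otimes\bar K\|,\qquad \|\E\,K\otimes K\|\leq\|\E\,K\otimes\bar K\| .
$$
\end{lem}

{\bf Proof.} With independent copies $(K_i,B_i)$, and $B$ of size $d$,
$$
\Tr(\E\,K\otimes\bar K\otimes B)^{2l}=\E\bigl[|\Tr(K_1\cdots K_{2l})|^2\,\Tr(B_1\cdots B_{2l})\bigr]\leq d\,b^{2l}\,\Tr(\E\,K\otimes\bar K)^{2l}.
$$
Similarly, $\Tr(\E\,K\otimes K)^{2l}=\E[\Tr(K_1\cdots K_{2l})^2]\leq\Tr(\E\,K\otimes\bar K)^{2l}$. Take roots of order $2l$ and let $l\to\infty$. \hfill$\Box$

\bigskip

{\bf Proof of Proposition~\ref{inversion}.}
Consider one qubit, and write $\xi_q=(I+v\cdot\sigma)/2$. Then $v_a=3r-2q_a$ for the measured axis $a$, and $v_l=q_l$ for $l\neq a$. If the qubit has Bloch vector $t$, then $\E v=t$ whatever $q$ is. By linearity,
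$$
\frac13\sum_{a,r}\Tr(XP_{(a,r)})\,\xi_q(a,r)=X
$$
for every $2\times2$ matrix $X$. Since $t_j$ depends only on $s_{<j}$, we can apply this identity to the sum over $s_n$, then to the sum over $s_{n-1}$, and so on. This proves point 1. Moreover $|v|\leq3+2|q|$, so $\|\xi_q\|\leq2+|q|$. Point 2 follows from $(23/11)^2\leq35/8$.

Now take $q=\vartheta t$ with $0\leq\vartheta\leq1$, and put $\gamma=2\vartheta-\vartheta^2$. A direct computation gives
\begin{equation}\label{V}
V:=\E\,vv^T=3I+\gamma\bigl(tt^T-3\,{\rm diag}(t_a^2)\bigr)\leq3I,\qquad
\E\,\xi_q^2=\frac{5-\gamma|t|^2}2\,I+\frac{t\cdot\sigma}2\leq3I .
\end{equation}
We use the orthonormal basis $(I,\sigma_x,\sigma_y,\sigma_z)/\sqrt2$. The quadratic form $X\mapsto\E|\Tr(X\xi_q)|^2$ and the map $X\mapsto\E\,\xi_qX\xi_q$ have the respective matrices
$$
\frac12\begin{pmatrix}1&t^T\\ t&V\end{pmatrix}
\qquad\text{and}\qquad
S=\begin{pmatrix}(5-\gamma|t|^2)/2&t^T/2\\ t/2&H\end{pmatrix},\qquad H=\frac{(1-\Tr V)I+2V}4 .
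$$
The first matrix has norm at most $(2+\sqrt2)/2\leq12/7$. The second has the same norm as $\E\,\xi_q\otimes\bar\xi_q$. By \eqref{V},
$$
-\frac{1+3\gamma}2\,I\leq H\leq-\frac{1-\gamma}2\,I .
$$
Hence $S\geq-\frac52I$. We also have $S\leq\frac52I$ as soon as $\frac{\gamma|t|^2}2(3-\frac\gamma2)\geq\frac{|t|^2}4$, for which $\gamma(6-\gamma)\geq1$ suffices. For $\vartheta=1/11$ we have $\gamma=21/121$ and $\gamma(6-\gamma)=14805/14641$. This proves point 3 for $n=1$.

For $n$ qubits, write $\xi=K\otimes\xi_n$, where $K$ depends only on $s_{<n}$. Under $p_\omega$ and given $s_{<n}$, the observation $s_n$ comes from a qubit with Bloch vector $t_n$. Up to the order of the factors,
$$
\E\,\xi\otimes\bar\xi=\E\,K\otimes\bar K\otimes B,\qquad B=\E[\xi_n\otimes\bar\xi_n\,|\,s_{<n}],\qquad\|B\|\leq5/2 .
$$
The first bound follows from Lemma~\ref{compress} by induction. The other two bounds concern the means of the positive matrices $\xi^2$ and ${\rm vec}(\xi){\rm vec}(\xi)^\dagger$. These are tensor products, so the same conditioning and positivity suffice. \hfill$\Box$

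\bigskip

{\bf Proof of Proposition~\ref{pilot}.}
Put $\rho'=(\rho+I/D)/2$. Let $\hat p$ be the counting measure of the first sample divided by $N_0$. For any set $A$ and any $\varepsilon_0>0$, Chernoff's bound shows that
\begin{equation}\label{chernoff}
\hat p(A)\leq2p_\rho(A)+\varepsilon_0\quad\text{and}\quad p_\rho(A)\leq2\hat p(A)+\varepsilon_0
\end{equation}
with probability at least $1-2e^{-N_0\varepsilon_0/2}$.

If $m\geq Cn2^n$, then with the required probability \eqref{chernoff} holds for all singletons, with $\varepsilon_0=6^{-n}$. The state $\rho'$ then satisfies the constraints of Step 2 of the algorithm. Any solution $\omega$ satisfies $p_\rho\leq2\hat p+6^{-n}\leq10p_\omega$ everywhere.

For general $m$, we first construct a finite family of states. Let $L$ be a $D\times\ell$ matrix whose columns are independent complex Gaussian vectors with covariance $\rho'/\ell$. For each $s$, the ratio $\Tr(LL^\dagger P_s)/\Tr(\rho'P_s)$ is a mean of $\ell$ independent standard exponential variables. With $\ell=\lceil Cn\rceil$, there is thus a realization for which all $6^n$ ratios lie in $[0.9,1.1]$. Its entries have modulus at most 2. Round them to a fixed grid of mesh $c/(D\sqrt\ell)$. This moves $L$ by at most $c/\sqrt D$ in Frobenius norm. Since $\Tr(\rho'P_s)\geq1/(2D)$, the ratios stay in $[0.8,1.2]$, and so does $\Tr(LL^\dagger)$. The state $\omega_*=LL^\dagger/\Tr(LL^\dagger)$ therefore satisfies
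$$
p_{\rho'}/2\leq p_{\omega_*}\leq2p_{\rho'} .
$$
Let $\mathcal N$ be the set of states so obtained as $\rho$ varies. Then $\log|\mathcal N|\leq Cn^2D$, and $p_\omega\geq6^{-n}/4$ for all $\omega\in\mathcal N$.

Let $\mathcal A$ be the family of sets $\{p_{\omega'}>36p_\omega\}$ with $\omega,\omega'\in\mathcal N$. With the required probability, \eqref{chernoff} holds for all $A\in\mathcal A$, with $\varepsilon_0=Cn^2D/N$. We select any $\omega\in\mathcal N$ such that $\hat p(A)\leq8p_\omega(A)+\varepsilon_0$ for all $A\in\mathcal A$. The state $\omega_*$ qualifies, because $p_\rho\leq4p_{\omega_*}$.

For the selected $\omega$, take $A=\{p_{\omega_*}>36p_\omega\}$. Outside $A$ we have $p_\rho\leq144p_\omega$. On $A$ we have $p_\rho=2p_{\rho'}-6^{-n}\geq p_{\omega_*}-4p_\omega\geq32p_\omega$. Consequently
$$
p_\rho(A)\leq16p_\omega(A)+3\varepsilon_0\leq p_\rho(A)/2+3\varepsilon_0,
$$
and $p_\rho(A)\leq6\varepsilon_0$. \hfill$\Box$

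\bigskip

{\bf Proof of Proposition~\ref{location}.}
Call $s$ good if $p_\rho(s)\leq144p_\omega(s)$, and bad otherwise. Let $s$ have law $p_\rho$, and put
$$
\zeta=\xi^\omega(s)\mathbf 1_{\{s\text{ good}\}},\qquad Z=w\,\xi^\omega(s)/N_0,\qquad \mu=144\,(5/2)^n .
$$
By Proposition~\ref{inversion} and Lemma~\ref{compress}, with scalar $B$, both $\E\,\zeta\otimes\bar\zeta$ and $\E\,\zeta\otimes\zeta$ have norm at most $\mu$. For a vector $y$ and matrices $X_1,\dots,X_D$, the Cauchy--Schwarz inequality and Proposition~\ref{inversion} give
\begin{equation}\label{threeone}
\Bigl|\E\sum_b(y^T\zeta)_b\,\overline{\Tr(X_b\zeta)}\Bigr|
\leq144\Bigl(\frac{36}7\Bigr)^{n/2}|y|\Bigl(\sum_b\|X_b\|_F^2\Bigr)^{1/2}.
\end{equation}
The constant in \eqref{threeone} is at most $\mu\,(10/11)^n$.

\medskip
{\it Step 1: symmetrized products.} Let $\ell\leq n$. Let $\zeta_1,\dots,\zeta_\ell$ be independent copies of $\zeta$, and let $A_0,\dots,A_\ell$ be deterministic matrices of norm at most 1. For a permutation $\pi$ of $\{1,\dots,\ell\}$, put $M_\pi=A_0\zeta_{\pi(1)}A_1\cdots\zeta_{\pi(\ell)}A_\ell$. We claim that
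\begin{equation}\label{sym}
\E\Bigl\|\sum_\pi M_\pi\Bigr\|_F^2\leq2\cdot121^nD^2\,\ell!\,\mu^\ell .
\end{equation}
The case $\ell=0$ is trivial. Otherwise, by exchangeability, the left-hand side equals $\ell!\sum_\pi\sum_{i,i'}\E[(M_{\rm id})_{ii'}\overline{(M_\pi)_{ii'}}]$.

Fix $\pi,i,i'$. The expectation is the contraction of a network with vertices $1,\dots,\ell$. Each vertex carries the tensor $\E[\zeta_{ab}\overline{\zeta_{a'b'}}]$. The legs $a,b$ lie on a first path, which visits the vertices in the order $1,\dots,\ell$. The legs $a',b'$ lie on a second path, which visits them in the order $\pi(1),\dots,\pi(\ell)$. The edges carry matrices of norm at most 1, and the four ends of the paths carry vectors of norm at most 1.

Orient each edge from its smaller to its larger vertex. Orient the ends so that an end vertex of a path has one incoming and one outgoing leg on that path. The contraction is then computed by applying the vertices in the order $1,\dots,\ell$. Each acts as an operator from its incoming to its outgoing legs, tensored with an identity. So the contraction is bounded by the product of the norms of these operators.

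If the second path enters and leaves a vertex, the operator is $\E\,\zeta\otimes\bar\zeta$ or $\E\,\zeta\otimes\zeta$, up to transposition, and its norm is at most $\mu$. Otherwise the vertex is an interior local extremum of the sequence $\pi(1),\dots,\pi(\ell)$. The operator then maps one leg to three or three legs to one. By \eqref{threeone} and its complex conjugate, its norm is at most $\mu(10/11)^n$.

A permutation with $j$ interior extrema consists of $j+1$ monotone runs. It is determined by the direction of the first run and by the run to which each value belongs. There are thus at most $2(j+1)^n$ such permutations. The claim follows from
$$
\sum_{j\geq0}(j+1)^n(10/11)^{jn}\leq\Bigl(\sum_{j\geq0}(j+1)(10/11)^j\Bigr)^n=121^n .
$$

\medskip
{\it Step 2: moments of $W$.} For every complex matrix $\Theta$, the moments of $w$ give $N_0\E[e^{\Tr\Theta Z}-1]=\Tr(\Theta\rho)$. The exponential formula for Poisson sums then yields
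$$
\E\Bigl[e^{\Tr\Theta W}\,\overline{e^{\Tr\Theta'W}}\Bigr]=\exp\Bigl(N_0\,\E\bigl[(e^{\Tr\Theta Z}-1)\overline{(e^{\Tr\Theta'Z}-1)}\bigr]\Bigr).
$$
Expand the right-hand side using independent copies $Z_1,Z_2,\dots$ of $Z$. Compare the terms of degree $n$ in $\Theta$ and of degree $n$ in $\bar\Theta'$. Since the tensors $\Theta^{\otimes n}$ span the symmetric tensors, we obtain, for every deterministic matrix $G$,
\begin{equation}\label{chaos}
\E\|(GW)^n\|_F^2=\sum_{j=1}^n\frac{N_0^j}{j!}\,\E\Bigl\|\sum_fGZ_{f(1)}\cdots GZ_{f(n)}\Bigr\|_F^2 .
\end{equation}
Here $f$ runs over the surjections from $\{1,\dots,n\}$ onto $\{1,\dots,j\}$. (This is an instance of the Poisson chaos expansion \cite{LP}.)

Assume $\|G\|\leq1$ and fix $j$. Whenever a label occurs only once in $f$, split the corresponding $Z$ into its good part and its bad part. Group the resulting terms according to the set $J$ of positions occupied by these good parts, and to the restriction of $f$ to the complement of $J$. There are at most $\binom n\ell n^{n-\ell}$ groups with $|J|=\ell$.

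Within a group, the $\ell$ labels placed in $J$ are permuted in all possible ways. The product of their weights is a common factor of modulus $2^\ell$. We condition on the other labels and apply \eqref{sym}, using $\|Z\|^2\leq4(35/8)^n/N_0^2$ at each position outside $J$. Put
$$
\nu_1=\frac{4\mu}{N_0},\qquad\nu_2=4\Bigl(\frac{35}8\Bigr)^n\Bigl(\frac\varepsilon{N_0}+\frac1{N_0^{3/2}}\Bigr),
$$
and give one factor $N_0$ from \eqref{chaos} to each label. A label in $J$ contributes $\nu_1$. A label which occurs once outside $J$ is bad, so it contributes at most $\nu_2$ by \eqref{dom}. A label which occurs $k\geq2$ times contributes at most $N_0(4(35/8)^n/N_0^2)^k\leq\nu_2^k$.

Since $\ell!\leq j!$, the second moment of a group, multiplied by $N_0^j/j!$, is at most $2\cdot121^nD^2\nu_1^\ell\nu_2^{n-\ell}$. By the triangle inequality in $L^2$,
$$
\E\|(GW)^n\|_F^2\leq2n\,121^nD^2\bigl(\sqrt{\nu_1}+n\sqrt{\nu_2}\bigr)^{2n}.
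$$
Let $\nu'=n^4(35/4)^n/N^2$, so that $\nu=C_0(\nu_*+\nu')$. We have $\nu_1\leq C\nu_*$. Since $(35/8)^2\leq\frac52\cdot\frac{35}4$, we also have $n^2\nu_2\leq C(\nu'+\sqrt{\nu_*\nu'})$. Hence, for every $G$,
\begin{equation}\label{moment}
\E\|(GW)^n\|_F^2\leq\bigl(C\|G\|^2\nu/C_0\bigr)^n,
\end{equation}
where $C$ does not depend on $C_0$.

\medskip
{\it Step 3: uniformity in the spectral parameter.} Let $d(z)$ be the distance from $z$ to the spectrum of $\rho$. Put $h=\sqrt\nu/2$ and $G(z)=(z-\rho)^{-1}$. The function $\Psi(z)=\|(G(z)W)^n\|_F^2$ is subharmonic on $\{d>0\}$ and vanishes at infinity. Its supremum over $\{d\geq2h\}$ is therefore attained on $\{d=2h\}$. There we use the mean value inequality on a disc of radius $h$. Such discs lie in $\{h\leq d\leq3h\}$, a set of area at most $9\pi h^2D$. By \eqref{moment},
$$
\E\sup_{d(z)\geq2h}\Psi(z)\leq9D\,(4C/C_0)^n .
$$
For $C_0$ large, the supremum is less than $4^{-n}$ with probability at least $1-4^{-n}/3$. On this event $G(z)W$ has spectral radius less than $1/2$ whenever $d(z)\geq\sqrt\nu$. So $z-\rho-tW=(z-\rho)(I-tG(z)W)$ is invertible for $|t|\leq2$. \hfill$\Box$

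\bigskip

{\bf Proof of Theorem~\ref{upper}.}
With probability at least $1-4^{-n}$, the subsampling succeeds and the conclusions of Propositions~\ref{pilot} and~\ref{location} hold. We work on this event.

Under the assumption of point 1, the line ${\rm Re}\,z=2\sqrt\nu$ is at distance more than $\sqrt\nu$ from the spectrum of $\rho$. No eigenvalue of $\rho+tW$ meets this line for $0\leq t\leq1$. By continuity, $\rho$ and $\tilde\rho$ have the same number of eigenvalues on its right.

For point 2, take $10\sqrt\nu$ as the unit. The eigenvalues $z_j(t)$ of $\rho+tW$ then lie in the strip $|{\rm Im}\,z|\leq1/10$ for $|t|\leq2$. In this strip, with $y={\rm Re}\,z$,
$$
|{\rm Im}\tanh z|\leq\frac{{\rm sech}^2y}{10\cos^2(1/10)},\qquad{\rm Re}\,{\rm sech}^2z\geq\cos(1/5)\,{\rm sech}^2y .
$$
Thus $8|{\rm Im}\tanh z|\leq{\rm Re}\,{\rm sech}^2z$. For real $x$, put
$$
F_x(t)=\sum_j\tanh(z_j(t)-x),\qquad H_x(t)=\sum_j{\rm sech}^2(z_j(t)-x).
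$$
These are traces of holomorphic functions of $\rho+tW$, so they are holomorphic for $|t|<2$. The two functions $H_x\pm8iF_x$ have nonnegative real part. By Carath\'eodory's inequality, each of them changes by at most $2H_x(0)$ between $t=0$ and $t=1$. Hence $|F_x(1)-F_x(0)|\leq H_x(0)/4$. For real $y$ we have $|\tanh(y\pm1)-\tanh y|\geq\frac{1-e^{-2}}2{\rm sech}^2y\geq\frac14{\rm sech}^2y$. With $f(z)=(1+{\rm Re}\tanh z)/2$, we deduce that
\begin{equation}\label{sandwich}
\sum_jf(\lambda_j-x-1)\leq\sum_jf(z_j(1)-x)\leq\sum_jf(\lambda_j-x+1).
\end{equation}

In the strip, $f(z)={\rm Re}\,(1+e^{-2z})^{-1}$ satisfies $0\leq f(z)\leq e^{2{\rm Re}\,z}$ and $f(z)+f(-z)=1$. Put $\ell=\frac12\log(3D)$, and suppose that $\hat\lambda_k-\lambda_k\geq1+2\ell$. For $x=\hat\lambda_k-\ell$, the middle sum in \eqref{sandwich} is at least $k-1/3$ and the right sum is at most $k-2/3$. This is impossible. The left inequality excludes $\lambda_k-\hat\lambda_k\geq1+2\ell$ in the same way. In the original unit, the error is thus at most $10(1+\log(3D))\sqrt\nu\leq28n\sqrt\nu$. \hfill$\Box$

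\bigskip

{\bf Proof of Theorem~\ref{lower}.}
We use the following result. Its first part is Corollary 2.2 with Lemma 2.5 of \cite{BBvH}. Its second part is proved in \cite{BvH} and stated as Theorem 1.4 in \cite{BBvH}.

\begin{thm}[Sharp matrix concentration \cite{BBvH,BvH}]\label{conc}
Let $X$ be a centered random matrix with at most $d$ rows and columns. Put $\sigma_1=\|\E X^\dagger X\|^{1/2}$, $\sigma_2=\|\E XX^\dagger\|^{1/2}$ and $\sigma=\max(\sigma_1,\sigma_2)$. Let $v^2$ be the norm of the covariance matrix of the entries of $X$.
\begin{enumerate}
\item If $X$ is Gaussian, then $\E\|X\|\leq\sigma_1+\sigma_2+C\sqrt{v\sigma}(\log d)^{3/4}$. The norm exceeds this bound by more than $Cvt$ with probability at most $e^{-t^2}$.
\item If $X$ is a sum of independent centered Hermitian matrices of norm at most $L$, then
$$
\E\|X\|\leq2\sigma+C\bigl(\sqrt{v\sigma}(\log d)^{3/4}+L^{1/3}\sigma^{2/3}(\log d)^{2/3}+L\log d\bigr).
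$$
\end{enumerate}
\end{thm}

We also need many small numbers which compensate for the variation of a large one.

\begin{lem}\label{match}
For $0<\eta<1/2$ there is an integer $\Lambda$ with the following property. For every $K\geq1$ there are smooth real functions $a_0,\dots,a_M$ on $[0,1]$, with $M+1\leq(4\Lambda)^K$, such that
\begin{enumerate}
\item $a_0(x)=x$, and $|a_j|,|a_j'|\leq\eta$ for $j\geq1$;
\item $\sum_{j=0}^Ma_j(x)^k$ does not depend on $x$, for $k=1,\dots,K$.
\end{enumerate}
\end{lem}

{\bf Proof.} Let $T_k$ be the Chebyshev polynomials, and take $\Lambda\geq\max(64,8/\eta)$. Define $u_1,\dots,u_K$ recursively by
\begin{equation}\label{cheb}
T_k(x/\eta)+\sum_{l\,|\,k}l\,\Lambda^l\,T_{k/l}(u_l(x))=0,
\end{equation}
where the term $l=k$ is $k\Lambda^ku_k(x)$. The function $T_k(x/\eta)$ and its derivative are bounded by $k(2/\eta)^k$ on $[0,1]$. Also $|T_j'|\leq2j$ on $[-1/2,1/2]$, and the proper divisors of $k$ are at most $k/2$. By induction,
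$$
|u_k|,\ |u_k'|\leq\frac{(2/\eta)^k+2\Lambda^{k/2}}{\Lambda^k}\leq\frac12 .
$$
For $a_1,\dots,a_M$ we take the functions $\eta\cos((\arccos u_l+2\pi i)/l)$, for $1\leq i\leq l\leq K$, each repeated $\Lambda^l$ times. Point 1 and the bound on $M$ are immediate. The sum over $i$ of $\cos(k(\arccos u_l+2\pi i)/l)$ equals $lT_{k/l}(u_l)$ if $l$ divides $k$, and vanishes otherwise. So \eqref{cheb} says that $\sum_{j=0}^MT_k(a_j/\eta)=0$ for $1\leq k\leq K$. This implies point 2. \hfill$\Box$

\medskip

Put $\delta=1/200$. We shall prove the following claim, in which $D$ and $\nu_*=(5/2)^n/N$ refer to $n$ qubits.

\medskip
{\it Claim. There are absolute constants $\alpha>0$ and $n_0$ with the following property. Let $n\geq n_0$, $N\geq10^n$ and $\kappa=\alpha\sqrt{\nu_*}$. In the experiment on $n+1$ qubits with $N$ observations, no rank estimator has error probability at most $\delta$ on all of $\mathcal D(\kappa/40)$.}
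\medskip

We build mixtures on $n$ qubits first, and add the last qubit in Step 5. The constants are chosen in the order $R,\eta,\alpha,n_0$. We take $\alpha\leq1/4$ and $\alpha R\leq1/2$. Note that $\kappa D\leq\alpha$.

\medskip
{\it Step 1: the normalized linear estimator.} Put $Y=(\hat\rho-I/D)/\sqrt{\nu_*}$. Let $\tau$ be a state with $\|\tau-I/D\|\leq2\kappa$. Then $p_\tau\leq\frac326^{-n}$, and $\|\E Y\|\leq2\alpha$ under $\mathbb P_\tau$. For uniform $s$, the one qubit formulas above with $t=0$ give
\begin{equation}\label{unif}
\E\,\xi^0(s)^2=(5/2)^nI,\qquad\E|\Tr(X\xi^0(s))|^2\leq(3/2)^n\|X\|_F^2 .
\end{equation}
Therefore, under $\mathbb P_\tau$, the matrix $Y-\E Y$ has parameters $\sigma^2\leq\frac32$, $v^2\leq\frac32(\frac35)^n$ and $L\leq2(\frac25)^n$. By Theorem~\ref{conc} and Markov's inequality, there is an absolute constant $R$, independent of $\alpha$, such that
\begin{equation}\label{R}
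\mathbb P_\tau(\|Y\|>R)\leq\delta .
\end{equation}

\medskip
{\it Step 2: a family of joint laws.} Apply Lemma~\ref{match} with $K=\lceil n\log(1.1)/\log(4\Lambda)\rceil$, so that $M+1\leq4\Lambda(1.1)^n$. For $x\in[0,1]$, let $\mathbb Q_x$ be the joint law of a data set $\bs$ and of vectors $g=(g_0,\dots,g_M)$ in $\mathbb C^D$, with density proportional to
\begin{equation}\label{joint}
\mathbb P_{I/D}(\bs)\,\mathbf 1_{\{\|Y\|\leq R\}}\,\exp\Bigl(-D\sum_{j=0}^Mg_j^\dagger\bigl(I+\alpha a_j(x)Y\bigr)g_j\Bigr).
\end{equation}
Under $\mathbb Q_x$ we can write
\begin{equation}\label{gh}
g_j=\bigl(I+\alpha a_j(x)Y\bigr)^{-1/2}h_j,
\end{equation}
where the $h_j$ are complex Gaussian vectors with covariance $I/D$, independent of each other and of $\bs$.

The marginal law $Q_x$ of $\bs$ is proportional to $\mathbb P_{I/D}(\bs)\mathbf 1_{\{\|Y\|\leq R\}}\prod_j\det(I+\alpha a_j(x)Y)^{-1}$. The logarithm of the product is
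$$
\sum_{k\geq1}\frac{(-\alpha)^k}k\,\Tr(Y^k)\sum_ja_j(x)^k .
$$
The terms with $k\leq K$ do not depend on $x$. The other terms have a total modulus at most $D(M+1)(\alpha R)^K$. This tends to zero with $n$ if $\alpha$ is small enough. Hence, for $n\geq n_0$,
\begin{equation}\label{QQ}
Q_x\leq2Q_0\qquad\text{for all }x\in[0,1].
\end{equation}

\medskip
{\it Step 3: the hidden eigenvalue.} For $b\in\{I,x,y,z\}^n$, let $\sigma_b$ be the corresponding Pauli matrix and $|b|$ the number of letters of $b$ different from $I$. Define
$$
\Gamma(X)=\sum_b(-1/5)^{|b|}\sigma_bX\sigma_b,\qquad B=\sum_ja_j(x)\,g_jg_j^\dagger,\qquad\Xi=\Gamma(B)-\frac{\Tr\,\Gamma(B)}DI .
$$
The map $\Gamma$ is self-adjoint. On one qubit it multiplies $I$ by $2/5$ and each $\sigma_a$ by $6/5$. Thus $\Gamma(P_s)=(2/5)^n\xi^0(s)$, and
\begin{equation}\label{dual}
\Tr(\Xi P_s)=(2/5)^n\,\Tr\bigl[B(\xi^0(s)-I/D)\bigr].
\end{equation}

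Fix $Y$ with $\|Y\|\leq R$, and view $\Xi=\Xi(x)$ as a function of $x$ and $h$ through \eqref{gh}. Let $A(g)$ be the matrix with columns $5^{-|b|/2}\sigma_bg_j$, indexed by $(j,b)$. Then
\begin{equation}\label{AJA}
\Gamma(B)=A(g)\,{\rm diag}\bigl((-1)^{|b|}a_j(x)\bigr)A(g)^\dagger .
\end{equation}

For a matrix $U$ with $\|U\|\leq1$, consider the Gaussian matrix $X=A(Uh)$, where $Uh=(Uh_0,\dots,Uh_M)$. Since $\sum_b5^{-|b|}=(8/5)^n$, it has $\sigma_2^2\leq(M+1)(4/5)^n$ and $v^2\leq(4/5)^n$. The matrix $\E X^\dagger X$ is block diagonal in $j$. The quadratic form of a block is
$$
y\mapsto\frac1D\Bigl\|\sum_b5^{-|b|/2}y_b\sigma_bU\Bigr\|_F^2\leq\sum_b5^{-|b|}|y_b|^2 .
$$
So $\sigma_1\leq1$. For the submatrix with $j=0$ and $|b|\geq1$, we even have $\sigma_1\leq5^{-1/2}$. By Theorem~\ref{conc}, $\E\|A(Uh)\|\leq1+o(1)$ uniformly in $U$. Moreover, with probability tending to one,
$$
\|A(h)\|\leq2,\qquad\|\Gamma(h_0h_0^\dagger)-h_0h_0^\dagger\|\leq1/5+o(1),\qquad|h_0|=1+o(1).
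$$

Let $\Gamma_0=\Gamma(h_0h_0^\dagger)-5^{-n}|h_0|^2I$, which is the traceless part of $\Gamma(h_0h_0^\dagger)$. Let $\mathcal G$ be the event that $\|A(h)\|\leq2$, that $\Gamma_0$ is within $0.21$ of a rank one projector in operator norm, and that
$$
\sum_{l\geq1}l\,\alpha^l\|A(Y^lh)\|\leq\eta .
$$
This sum has expectation at most $2\sum_ll(\alpha R)^l$. So, for $\alpha$ small and $n\geq n_0$, the event $\mathcal G$ has probability at least $1-\delta$, for every such $Y$. It depends on $(Y,h)$ but not on $x$.

Expanding \eqref{gh} gives $A(g)=\sum_{l\geq0}\binom{-1/2}l\alpha^lA(Y^lh)\,{\rm diag}(a_j(x)^l)$. On $\mathcal G$, both $A(g)-A(h)$ and its derivative in $x$ therefore have norm at most $\eta$. By \eqref{AJA} and Lemma~\ref{match},
$$
\|\Xi(x)-x\Gamma_0\|\leq C\eta,\qquad\|\Xi'(x)-\Gamma_0\|\leq C\eta\qquad(0\leq x\leq1),
$$
with $C$ independent of $\eta$. We fix $\eta$ so small that the following properties hold on $\mathcal G$:
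\begin{enumerate}
\item[(a)] $\|\Xi(0)\|\leq1/4$;
\item[(b)] for $x\in[3/4,1]$, the largest eigenvalue $\beta(x)$ of $\Xi(x)$ is simple and lies in $[1/2,2]$, and all other eigenvalues lie in $[-1/4,1/4]$;
\item[(c)] $\beta'(x)\geq1/2$ on $[3/4,1]$.
\end{enumerate}
For (c), if $\psi$ is a unit eigenvector for $\beta(x)$, then $\beta'(x)=\psi^\dagger\Xi'(x)\psi\geq\beta(x)/x-C\eta\geq0.79-C\eta$.

\medskip
{\it Step 4: the law of the data given $g$.} Let $x=0$ or $x\in[3/4,1]$. We now view $\Xi$ as a function of $(x,g)$. Put
$$
\tau=I/D-\kappa\,\Xi,\qquad\phi(s)=-\kappa D\,\Tr(\Xi P_s).
$$
If $\|\Xi\|\leq2$, then $\tau$ is a state, $|\phi|\leq1/2$, and an outcome has density $1+\phi$ under $\tau$ with respect to the uniform law.

By \eqref{dual} and \eqref{nustar}, $-\alpha D\,\Tr(BY)=\sum_{s\in\bs}\phi(s)$. Let $\mathbb P'_g$ be the law of independent outcomes whose density, in each setting, is proportional to $e^\phi$. By \eqref{joint}, the law of $\bs$ given $g$ under $\mathbb Q_x$ is $\mathbb P'_g$ conditioned on $\|Y\|\leq R$.

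In each setting, $\phi$ has mean zero under the uniform law. So the normalized density $e^\phi/\E e^\phi$ differs from $1+\phi$ by at most $C(\phi^2+\E\phi^2)$, with expectations taken within the setting. Squared Hellinger distances are subadditive over independent observations. Writing $\E_s$ for the mean over uniform $s$, we get, if $\|\Xi\|\leq2$,
\begin{equation}\label{TV}
d_{\rm TV}(\mathbb P'_g,\mathbb P_\tau)^2\leq CN\,\E_s\phi^4 .
\end{equation}

We bound the right-hand side under $\mathbb Q_x$. Given $\bs$, the vector $g_j$ is Gaussian with covariance $\Sigma/D$, where $\|\Sigma\|\leq2$. The matrix $X_s=\xi^0(s)-I/D$ has trace norm at most $2\cdot3^n$, and $\|X_s\|_F^2\leq5^n$. The variable $g_j^\dagger X_sg_j$ is a weighted sum of independent exponential variables, so
$$
\E|g_j^\dagger X_sg_j|^4\leq CD^{-4}\bigl(|\Tr(\Sigma X_s)|^4+25^n\bigr).
$$
We have $|\Tr(\Sigma X_s)|\leq4\cdot3^n$, and $\E_s|\Tr(\Sigma X_s)|^2\leq4\cdot3^n$ by \eqref{unif}. The mean over $s$ of the last display is thus at most $C\,27^n/D^4$. By \eqref{dual} and Minkowski's inequality,
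$$
\E_{\mathbb Q_x}\bigl[N\,\E_s\phi^4\bigr]\leq C(M+1)^4\,\frac{(108/25)^n}N .
$$
This tends to zero, because $N\geq10^n$ and $1.1^4\cdot108/25<10$.

Call $g$ regular for $x$ if $\Xi$ has the spectrum described in (a) or (b), according to the value of $x$, and if $d_{\rm TV}(\mathbb P'_g,\mathbb P_\tau)\leq\delta$. This property depends only on $(x,g)$. For $n\geq n_0$, Step 3 and \eqref{TV} show that $g$ is regular with $\mathbb Q_x$-probability at least $1-2\delta$. For regular $g$, \eqref{R} gives $\mathbb P'_g(\|Y\|>R)\leq2\delta$. Hence
\begin{equation}\label{close}
d_{\rm TV}\bigl(\mathbb Q_x(\,\cdot\,|\,g),\,\mathbb P_\tau\bigr)\leq3\delta .
\end{equation}

\medskip
{\it Step 5: moving the hidden eigenvalue to zero.} Let $\Pi$ be the pure qubit state with Bloch vector $(1,1,1)/\sqrt3$. In every setting, both $\Pi$ and $I-\Pi$ give probability at least $1/5$ to each outcome. For $y\in[1/2,2]$, put $\theta=\kappa yD/10\leq\alpha/5$ and define, on $n+1$ qubits,
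\begin{align*}
\rho_y&=(1-\theta)\,\Pi\otimes\frac ID+(I-\Pi)\otimes\frac\kappa{10}(yI-\Xi)\\
&=\frac1{10}(I-\Pi)\otimes\tau+\Bigl[(1-\theta)\Pi+\Bigl(\theta-\frac1{10}\Bigr)(I-\Pi)\Bigr]\otimes\frac ID .
\end{align*}
Let $g$ be regular. If $x=0$, then for every $y$ the matrix $\rho_y$ is a state of rank $2D$ in $\mathcal D(\kappa/40)$. If $x\in[3/4,1]$ and $y=\beta$ is the largest eigenvalue of $\Xi$, then $\rho_y$ is a state of rank $2D-1$ in $\mathcal D(\kappa/40)$.

The matrix in brackets has trace $9/10$ and gives nonnegative weight to every Pauli outcome. An observation from $\rho_y$ can therefore be simulated from an observation from $\tau$, knowing only $y$. With probability $1/10$ we keep the observation and add an independent outcome from $I-\Pi$. Otherwise we draw from the normalized second term. In this way $N$ observations on $n$ qubits yield $N$ observations on $n+1$ qubits, equally spread over the settings.

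Suppose that some estimator has error probability at most $\delta$ on $\mathcal D(\kappa/40)$. Let $T(y,\bs)$ be the probability that it returns $2D-1$ on the data simulated from $\bs$ with parameter $y$. By Step 4 with $x=0$, for every $y\in[1/2,2]$,
$$
\E_{Q_0}T(y,\bs)\leq2\delta+3\delta+\delta=6\delta .
$$
By Step 4 with $x\in[3/4,1]$,
$$
\E_{\mathbb Q_x}\bigl[\mathbf 1_{\mathcal G}\,T(\beta(x),\bs)\bigr]\geq(1-2\delta)(1-4\delta)-\delta\geq1-7\delta .
$$
We express this last expectation in the independent variables $(\bs,h)$ and integrate over $x$. Using \eqref{QQ}, and then the change of variables $y=\beta(x)$ allowed by (c), we obtain
$$
\frac{1-7\delta}4\leq2\,\E_{Q_0}\E_h\Bigl[\mathbf 1_{\mathcal G}\int_{3/4}^1T(\beta(x),\bs)\,dx\Bigr]\leq4\int_{1/2}^2\E_{Q_0}T(y,\bs)\,dy\leq36\,\delta .
$$
This is false for $\delta=1/200$. The claim is proved.

\medskip
{\it Step 6: conclusion.} A majority vote over a fixed number of independent experiments reduces an error probability of $1/3$ to $\delta$. This multiplies $N$ by a constant. Passing from $n$ to $n+1$ qubits at fixed $N$ multiplies $\nu_*$ by $5/2$. So the claim implies the theorem for more than $n_0$ qubits.

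For $n\leq n_0$, put $\lambda=c\sqrt{\nu_*}\leq1/2$. The states $\Pi^{\otimes n}$ and $(1-\lambda)\Pi^{\otimes n}+\lambda(I-\Pi)^{\otimes n}$ belong to $\mathcal D(\lambda)$ and have different ranks. The first gives probability at least $5^{-n}$ to each outcome. The Kullback--Leibler divergence of the second data law from the first is therefore at most $2\cdot5^nN\lambda^2\leq2c^2(25/2)^{n_0}$. For $c$ small, Pinsker's inequality concludes the proof. \hfill$\Box$

\bigskip

{\bf Proof of Corollary~\ref{complexity}.}
If $\lambda\leq2^{-n}$ and $N\geq C(5/2)^n/\lambda^2$, then $m\geq C(10/3)^n$. For $C$ large, Theorem~\ref{upper} applies with $3\sqrt\nu<\lambda$. Conversely, let $c$ be the constant of Theorem~\ref{lower}, and let $\lambda\leq c2^{-n-1}$. Then $m=\lfloor c^2(5/6)^n/\lambda^2\rfloor$ is at least $(10/3)^n$, and $\lambda\leq c\sqrt{\nu_*}$. So this value of $m$ is insufficient, as is every smaller one. This proves point 1.

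In point 2, the upper bound is in Theorem~\ref{upper}. An estimator of the eigenvalues with error less than $\lambda/2$ determines the rank on $\mathcal D(\lambda)$, so the lower bound follows from Theorem~\ref{lower}. \hfill$\Box$

\bigskip

{\bf Proof of Proposition~\ref{opnorm}.}
Let $\rho_0$ be the product of $n$ qubit states with Bloch vector $t=(0,0,1/2)$. It has full rank, so the model is regular at $\rho_0$. The Fisher information of the data is $N$ times that of $p_\rho$.

Put $\xi(s)=\bigotimes_j\xi_t(s_j)$, which is unbiased for every $\rho$. For one qubit, the functions $(x_0+rx_a)/(1+rt_a)$ span the constants and the functions $\mathbf 1_{\{a=l\}}(r-t_l)$. By \eqref{onequbit}, their span contains the entries of $\xi_t$. Taking tensor products, each entry of $\xi(s)$ has the form $\Tr(XP_s)/\Tr(\rho_0P_s)$. Thus the entries of $\xi-\rho_0$ are linear combinations of scores, and $\xi-\rho_0$ is the efficient influence function at $\rho_0$.

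Let $e$ be the product of the $+1$ eigenvectors of $\sigma_z$. We have $\|\check\rho-\rho\|^2\geq|(\check\rho-\rho)e|^2$. By the local asymptotic minimax theorem \cite{vdV}, the lower limit in the statement is at least
$$
\E_{p_{\rho_0}}|(\xi-\rho_0)e|^2=\left(\frac{21}8\right)^n-\left(\frac9{16}\right)^n,
$$
where we used \eqref{V} with $\gamma=1$. \hfill$\Box$

\end{document}
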